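# Sequential Change Detection with FDR Control at a Bounded Threshold in Reconfigurable Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the detection of sensor-specific changes in a network with at most $K$ active sensors. Sensors may be added and removed adaptively, the data may be dependent across sensors and time, and the false discovery rate (FDR) must be at most $\alpha$ at every time $t$. Existing procedures for this setting divide a Shiryaev–Roberts statistic by $t$, so their delay is unbounded for late changes. Put $h=\log(K/\alpha)$. Under a separation condition, which can always be enforced, we prove that $t$ can be replaced by $\min\{t,\gamma\}$ with $\gamma$ of order $h$. This normalization is sharp, including its leading constant as $\alpha\to0$. A sensor with information $I_k$ per observation is then detected with mean delay at most $(h+\log h+O(1))/I_k$, whenever its change occurs. If $\alpha h^2$ is bounded, no FDR-controlling rule improves this worst-case bound by more than an additive constant.

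## I. Introduction

In its classical form, sequential change detection asks for a quick alarm after the distribution of one data stream changes, with few alarms beforehand. The CUSUM and Shiryaev–Roberts (SR) procedures [1]–[3] are the standard solutions. Their optimality theory is developed in [4]–[6].

Work on many streams, surveyed in [7], falls into two groups. The first pools the streams to raise one global alarm. The second, to which this paper belongs, gives each stream its own change point and controls a compound error such as the FDR. Bayesian procedures appear in [8], [9]. For a fixed set of independent streams, Gandy and Lau [10] control the FDR at each time with CUSUM p-values. Their method needs the null law of each chart. That law is generally unknown when the data and the active set depend on other sensors whose change points are unknown.

Lee, Chen and Li [11] removed these restrictions. Their SHEREF procedure applies the e-BH rule [12] to SR statistics divided by $t$. It controls the FDR at every time under general dependence and adaptive reconfiguration. For a fixed set of streams, Dandapanthula and Ramdas [13, Proposition 3.3] obtain fixed-time control with the same divisor. With a constant divisor $\gamma$, their Theorem 3.1 bounds the FDR at a stopping time $\sigma$ by $\alpha\mathbf E[\sigma]/\gamma$. In these results, therefore, either the threshold or the error bound grows linearly with the age of the network.

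We show that neither needs to grow. The null mean of the SR statistic increases because of rare, very large values, whereas one sensor can contribute at most one to a false discovery proportion. After truncation at the matching level, only about $h$ candidate change points matter. Our contributions are the following.

1. *Bounded threshold:* The divisor $\min\{t,\gamma\}$ controls the FDR at every time, with or without boosting. The unboosted rule also has an error bound at data-dependent times that does not deteriorate with age.
2. *Sharpness:* For every $t$, this divisor is the smallest possible, up to a factor that tends to one as $\alpha\to0$.
3. *Optimal delay:* We bound the delay uniformly in the change point and prove a matching worst-case lower bound for arbitrary rules. For Gaussian sensors, the optimal second-order term is $\frac12\log h$.
4. *Weaker assumptions:* We address the two questions raised at the end of [11]. Their strongest boosting method does not need time independence, and the distributions need not be fully known.

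The boosting conditions come from [11], [12], and the use of general evidence factors comes from [14]. The stochastic boundedness of the SR statistic for i.i.d. data is classical [6]. Our lower bounds use changes of measure in the tradition of [4], [5], and we weight delay by information as Pollak [15] does.

Section II sets up the problem and Section III describes the procedures. Section IV states the results. Sections V and VI give examples and numerical values, and Section VII concludes. All proofs are in the appendices.

## II. Problem Setup

### A. Reconfigurable Sensor Networks

At time $t=1,2,\dots$, an external controller chooses a set $A_t\subset\mathbf Z_+$, and $X_{k,t}$ is observed for $k\in A_t$. Let $\mathcal F_t$ be generated by the data and active sets up to time $t$, together with an independent random seed. Put $\mathcal G_t=\sigma(\mathcal F_{t-1},A_t)$.

A detection rule outputs an $\mathcal F_t$-measurable set $D_{t+1}\subset A_t$. Sensor $k$ has an unknown deterministic change point $\tau_k\in\{0,1,\dots,\infty\}$ and is pre-change at times $t\le\tau_k$.

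### B. Change Point Models

**Assumption II.1.** Almost surely $|A_t|\le K$. There are observable, $\mathcal F_t$-measurable factors $L_{k,t}\ge0$, equal to zero when $k\notin A_t$, such that $\mathbf E[L_{k,t}\mid\mathcal G_t]\le1$ for $t\le\tau_k$.

Under the assumptions of [11], the conditional likelihood ratios have this property. Write $\Lambda_{k,s,t}=\prod_{i=s}^tL_{k,i}$.

**Assumption II.2 (Separation).** There are known constants $\theta\in(0,1)$, $J>0$ and $d\ge0$ such that, for $s\le t\le\tau_k$ and $n=t-s+1$,
$$\mathbf E[\Lambda_{k,s,t}^{\theta}\mid\mathcal G_s]\le e^{-(1-\theta)J(n-d)}.$$

For likelihood ratios, this holds with $d=0$ if the conditional Rényi divergence of order $\theta$ of the post-change law from the pre-change law is at least $J$. Theorem IV.4(3) shows how to proceed without this assumption.

### C. False Discovery Rate and Detection Delay

Fix $\alpha\in(0,1)$ and let $h=\log(K/\alpha)$. For a deterministic time or an almost surely finite stopping time $\sigma$, define
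$$\mathrm{FDR}_\sigma=\mathbf E\left[\frac{|\{k\in D_{\sigma+1}:\sigma\le\tau_k\}|}{|D_{\sigma+1}|\vee1}\right].$$
A rule is *valid* if $\sup_t\mathrm{FDR}_t\le\alpha$ under every vector of change points.

Suppose that $\tau_k<\infty$ and $P(k\in A_{\tau_k+1})>0$. The delay of sensor $k$ is
$$\Delta_k=\mathbf E[\sigma_k-\tau_k\mid k\in A_{\tau_k+1}],\qquad \sigma_k=\inf\{t>\tau_k:k\in D_{t+1}\text{ or }k\notin A_{t+1}\}.$$
We also use the total delay of [11],
$$\mathrm{TADD}_T=\mathbf E\sum_{t\le T}\sum_{k\in A_t}1_{(\tau_k<t,\ k\notin D_{t+1})}.$$

## III. Methods

### A. Change-Point Detection Procedure

Let $S_{k,0}=0$ and
$$S_{k,t}=L_{k,t}(1+S_{k,t-1})=\sum_{s\le t}\Lambda_{k,s,t}.$$
Define
$$\Gamma(x)=1+d+\frac1J\Big(\log x+\frac1{1-\theta}\Big),$$
and let $\gamma$ be the smallest number in $[1,\infty)$ satisfying
$$\gamma\ge\Gamma(K\gamma/\alpha).\tag{1}$$
Then $\gamma\ge h/J$, and $\gamma=(h+\log h)/J+O(1)$ as $h\to\infty$. Our upper bounds also hold for any larger solution of (1).

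**Algorithm 1 (Capped SHEREF).** At each time $t$:

1. Set $\gamma_t=\min\{t,\gamma\}$ and $E_{k,t}=S_{k,t}/\gamma_t$ for $k\in A_t$.
2. Let $R_t$ be the largest $r\ge1$ such that at least $r$ sensors have $E_{k,t}\ge K/(\alpha r)$. Set $R_t=0$ if there is no such $r$.
3. Output $D_{t+1}=\{k\in A_t:E_{k,t}\ge K/(\alpha R_t)\}$, which is empty if $R_t=0$.

Maximality of $R_t$ gives $|D_{t+1}|=R_t$. The null mean of $E_{k,t}$ can equal $t/\gamma$. It is therefore not an e-value, and validity does not follow from the e-BH theorem.

SHEREF, in the recursive form used in the proofs of [11], differs in two ways. It divides by $t$, and it freezes the statistic of an inactive sensor instead of resetting it. The second difference disappears if removed sensors never return. In that case, on every history, Algorithm 1 detects every sensor that SHEREF detects.

### B. Boosting Procedure

Put $u_{k,t}=(1+S_{k,t-1})/\gamma_t$. A boosted procedure runs Steps 2 and 3 on $E_{k,t}=c_{k,t}L_{k,t}$, where $c_{k,t}\ge u_{k,t}$ is $\mathcal G_t$-measurable. For active pre-change sensors, the *general dependence* (GD) version requires
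$$\mathbf E[E_{k,t}1_{(\alpha E_{k,t}\ge1)}\mid\mathcal G_t]\le u_{k,t}.\tag{2}$$
The *positive dependence* (PD) version requires
$$P\big(E_{k,t}\ge K/(\alpha r)\mid\mathcal G_t\big)\le \alpha r\,u_{k,t}/K,\qquad r=1,\dots,K.\tag{3}$$

The choice $c_{k,t}=u_{k,t}$ satisfies both conditions. If removed sensors never return, the coefficients of SHEREF-GD and SHEREF-TIPD in [11] satisfy (2) and (3), respectively. Taking their maximum with $u_{k,t}$ gives boosted procedures that retain all of their detections.

**Assumption III.1 (Conditional positive dependence).** Given $\mathcal G_t$, for each active pre-change sensor $k$ and each decreasing Borel set $U$, the map
$$x\mapsto P\big((L_{j,t})_{j\in A_t}\in U\mid L_{k,t}\ge x\big)$$
is nonincreasing wherever it is defined.

This is the positive dependence part of the TIPD condition in [11], without time independence.

## IV. Theoretical Results

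The first theorem is our main result.

**Theorem IV.1.** Let Assumptions II.1 and II.2 hold.

1. Algorithm 1 and its GD version satisfy $\mathrm{FDR}_t\le\alpha$ for all $t$. Under Assumption III.1, so does the PD version.
2. For every $t$ and every stopping time $\sigma\ge t$ with finite mean, Algorithm 1 satisfies
$$\mathrm{FDR}_\sigma\le\alpha\Big(1+\frac{\mathbf E[\sigma-t]}{\gamma_t}\Big).$$

*Proof.* See Appendix A.

For $t\ge\gamma$, part 2 replaces $\mathbf E[\sigma]$ in the bound of [13] by $\gamma+\mathbf E[\sigma-t]$. The next result concerns the unmodified SHEREF-TIPD procedure. Let $H_K=\sum_{r=1}^K1/r$.

**Theorem IV.2.** Let the $L_{k,t}$ be the conditional likelihood ratios, and let Assumption II.1 hold.

1. SHEREF-TIPD is valid under Assumption III.1.
2. Suppose instead that Assumption II.2 holds and that removed sensors never return. Then SHEREF-TIPD has $\mathrm{FDR}_t\le\alpha$ for all $t\ge H_K\gamma$, under arbitrary dependence.

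*Proof.* See Appendix A.

We call a network *independent* if the $X_{k,t}$ are mutually independent and the controller uses only the past and independent randomness. Even for such networks, the divisor cannot be reduced appreciably.

**Theorem IV.3.** Fix $t$ and $J>0$, and suppose that
$$n:=\min\Big\{t,\Big\lfloor\frac{h+\log(1-\alpha)}J\Big\rfloor\Big\}\ge1.$$
There is an independent network whose likelihood ratios satisfy Assumptions II.1 and II.2, with $d=0$ and every $\theta$, in which Steps 2 and 3 applied to $S_{k,t}/g$ give $\mathrm{FDR}_t>\alpha$ for every $0<g\le(1-\alpha)n$.

*Proof.* See Appendix A.

For fixed $\theta$, $J$ and $d$, the ratio $(1-\alpha)n/\gamma_t$ tends to one as $\alpha\to0$, uniformly in $t$ and $K$.

To bound the delay, we need a condition on the post-change data.

**Assumption IV.1.** There are constants $0<I\le I_k\le v^{1/3}$ such that, for $t>\tau_k$ and on $\{k\in A_t\}$,
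$$\mathbf E[\log L_{k,t}\mid\mathcal G_t]\ge I_k,\qquad\mathbf E[|\log L_{k,t}|^3\mid\mathcal G_t]\le v.$$

A *fault spell* is a maximal run of times during which a given sensor is active and post-change. Let $M$ be the expected number of fault spells that start by time $T$.

**Theorem IV.4.** Under Assumptions II.1, II.2 and IV.1, there is a constant $C=C(I,v)$ for which Algorithm 1 and its boosted versions have the following properties.

1. $I_k\Delta_k\le h+\log\gamma+C$ for all sensors, change points and controllers.
2. $\mathrm{TADD}_T\le (M/I)\{h+\log\gamma-\log^+(M/T)+C\}$.
3. Assumption II.2 can be omitted if $\epsilon:=1/(2+h)\le I/2$. With the factors $e^{-\epsilon}L_{k,t}$ and $\gamma=8(2+h)$, Theorem IV.1 and both bounds above remain true.

*Proof.* See Appendix A.

No bound uniform in $\tau_k$ holds for SHEREF, which needs $S_{k,t}\ge t/\alpha$ to make a detection. Indeed, take a fixed set of independent sensors with densities $f_0\ne f_1$, and let $\rho=\int\sqrt{f_0f_1}$. Then $\mathbf E[S_{k,\tau_k}^{1/2}]\le\rho/(1-\rho)$. For each fixed $n$, the variable $S_{k,\tau_k+n}$ thus stays bounded in probability as $\tau_k\to\infty$, and so $\Delta_k\to\infty$.

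We next consider arbitrary rules, which may be randomized and may know the distributions and the controller. We use two classes of independent networks, both with $I_k\in[I,2I]$.

- In a *stuck-at network*, $X_{k,t}$ is Bernoulli$(e^{-I_k})$ before the change and equals $1$ afterwards.
- In a *Gaussian network*, $X_{k,t}$ changes from $N(0,1)$ to $N(\sqrt{2I_k},1)$.

**Theorem IV.5.** There are $C$ and $h_0$, depending only on $I$, such that the following hold for $h\ge h_0$.

1. In some stuck-at network, every valid rule has, for some sensor and change points,
$$I_k\Delta_k\ge h+\log h-C(1+\alpha h^2).$$
2. Let $0\le x\le h/2$. In some stuck-at network, every valid rule has a sensor $k$, change points and an integer $n$ with $I_kn=h+\log h-x$ such that
$$P(k\in D_{\tau_k+n+1}\mid k\in A_{\tau_k+1})\le\frac{2\alpha+8Ie^{-x}}{1-e^{-I}},$$
although $k$ remains active after its change.
3. In some Gaussian network, every valid rule has, for some sensor and change points,
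$$I_k\Delta_k\ge h+\tfrac12\log h-\log\log h-C(1+\alpha h^2).$$
Conversely, a single rule is valid and achieves $I_k\Delta_k\le h+\frac12\log h+C$ in all Gaussian networks.

*Proof.* See Appendix A.

Together, Theorems IV.4 and IV.5 show that the minimax value of $I_k\Delta_k$ is
$$\log\frac K\alpha+\log\log\frac K\alpha+O(1)$$
when $\alpha h^2$ is bounded. This holds over any class that contains the stuck-at networks and satisfies Assumptions II.1 and IV.1 with fixed constants.

Some restriction on $\alpha$ is necessary. The rule that reports all active sensors with probability $\alpha$, independently at each time, is valid and has $\Delta_k\le1/\alpha$. Part 2 needs no relation between $\alpha$ and $K$. For comparison, Algorithm 1 detects a stuck sensor with probability one once $I_kn\ge h+\log\gamma$.

The last theorem shows that our delay is optimal in every i.i.d. model if competitors must also offer the protection of Theorem IV.1(2).

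**Theorem IV.6.** Consider an independent network with $A_t=\{1,\dots,K\}$ and common densities $f_0\ne f_1$. Assume $\int f_1|\log(f_1/f_0)|^3<\infty$, and put $I=\int f_1\log(f_1/f_0)$. Fix $a>0$ and an integer $t_0\ge1$. Suppose that, under all change points, a rule has $\mathrm{FDR}_\sigma\le2\alpha$ for every $t\ge t_0$ and every stopping time $\sigma\in[t,t+ah]$. Then, for $h\ge h_0$, some sensor and change points satisfy
$$I\Delta_k\ge h+\log h-C(1+\alpha h).$$
Here $C$ and $h_0$ depend only on $f_0$, $f_1$ and $a$.

*Proof.* See Appendix A.

Algorithm 1 meets this requirement with $\theta=1/2$, $d=0$, $J=-2\log\rho$, $a=1/J$ and $t_0=\lceil\gamma\rceil$.

## V. Examples

In each example, the dependence across sensors and the controller are arbitrary, subject to $|A_t|\le K$.

**Example V.1 (Gaussian mean changes).** Given $\mathcal G_t$, let $X_{k,t}$ be $N(m_{k,t}+\mu_{k,t}1_{(t>\tau_k)},1)$. Here $m_{k,t}$ and $\mu_{k,t}$ are known and $\mathcal G_t$-measurable, and $\mu_{k,t}^2/2\ge I$. We use the likelihood ratios.

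**Example V.2 (Autoregressive changes).** Given $\mathcal G_t$, let $X_{k,t}$ be $N(a_k1_{(k\in A_{t-1})}X_{k,t-1},1)$. The known coefficient $a_k$ changes by a known amount $\delta\ne0$. We again use the likelihood ratios. A single observation can now carry arbitrarily little information.

**Example V.3 (Unknown distributions).** Suppose only that $\mathbf E[e^{zX_{k,t}}\mid\mathcal G_t]\le e^{z^2/2}$ for all $z\ge0$ before the change. For active sensors, use $L_{k,t}=e^{\lambda X_{k,t}-\lambda^2/2}$ with $\lambda>0$.

**Theorem V.1.** Examples V.1–V.3 satisfy Assumptions II.1 and II.2 for every $\theta\in(0,1)$, with $(J,d)$ equal respectively to
$$(\theta I,\,0),\qquad\Big(\frac{\log\{1+\theta(1-\theta)\delta^2\}}{2(1-\theta)},\,1\Big),\qquad(\theta\lambda^2/2,\,0).$$

*Proof.* See Appendix A.

## VI. Numerical Studies

We evaluate (1) for the two simulation models of [11], with $K=100$, $\alpha=0.05$ and $\theta=0.8$. After standardization, their Model 1 is Example V.1 with $I=3.6$. Their Model 2 is Example V.2 with $\delta=1.6$. The entries below are computed from the formulas, not simulated. The ratio $t/\gamma_t$ is the factor by which each threshold of SHEREF is lowered.

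| | $J$ | $\gamma$ | $\Gamma(K\gamma/\alpha)$ | $t/\gamma_t$ at $t=29$ | $t/\gamma_t$ at $t=1000$ |
|---|---|---|---|---|---|
| Model 1 | 2.88 | 6 | 5.997 | 4.8 | 167 |
| Model 2 | 0.858 | 21 | 20.23 | 1.4 | 48 |

## VII. Conclusion

FDR control at every time does not require a threshold that grows with the age of the network. A divisor of order $\log(K/\alpha)$ suffices under general dependence and reconfiguration. It is sharp, and it gives the minimax delay up to an additive constant when $\alpha\log^2(K/\alpha)$ is bounded.

Two questions remain open. First, our lower bounds use one changed sensor, so they do not settle the optimal total delay when changes are frequent. Second, the Gaussian bounds differ by a term $\log\log h$.

## Appendix A. Proofs of the Results in Sections IV and V

The constant $C$ may change from line to line. We write $z^-=\max\{-z,0\}$.

### Proof of Theorem IV.1

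Fix $t$. Let $B=K\gamma_t/\alpha>1$ and $\mathcal N=\{k:t\le\tau_k\}$. We first prove that
$$\sum_{k\in\mathcal N}\mathbf E\big[1_{(k\in A_t)}\min\{B,1+S_{k,t-1}\}\big]\le K\gamma_t.\tag{4}$$
By subadditivity of $x\mapsto\min\{B,x\}$, the random variable in (4) is at most
$$1_{(k\in A_t)}+\sum_{s<t}\min\{B,\Lambda_{k,s,t-1}\}.$$
We have both $\min\{B,x\}\le x$ and $\min\{B,x\}\le B^{1-\theta}x^\theta$. Moreover, $\Lambda_{k,s,t-1}=0$ unless $k\in A_s$. For $k\in\mathcal N$, Assumptions II.1 and II.2 therefore give
$$\mathbf E[\min\{B,\Lambda_{k,s,t-1}\}\mid\mathcal G_s]\le1_{(k\in A_s)}\psi(t-s),$$
where
$$\psi(n)=\min\{1,B^{1-\theta}e^{-(1-\theta)J(n-d)}\}.$$
Since $|A_s|\le K$ and $\psi(0)=1$, the left side of (4) is at most $K\sum_{n=0}^{t-1}\psi(n)$. This sum is at most $t$. Because $\psi$ is nonincreasing, it is also at most $1+\int_0^\infty\psi=\Gamma(B)$. The first bound proves (4) when $t\le\gamma$. The second, together with (1), proves it when $t>\gamma$.

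For each of the three procedures, Lemma B.1 gives
$$\mathrm{FDR}_t\le\sum_{k\in\mathcal N}\mathbf E\big[1_{(k\in A_t)}\min\{1,(1+S_{k,t-1})/B\}\big]\le K\gamma_t/B=\alpha.$$

For part 2, keep the same $B$ and define
$$V_n=\sum_k1_{(n\le\tau_k)}\min\{B,S_{k,n}\}.$$
If $n\ge t$ and $k\in D_{n+1}$, then $1/R_n\le\min\{1,S_{k,n}/B\}$, because $\gamma_n\ge\gamma_t$. Hence $\mathrm{FDR}_\sigma\le\mathbf E[V_\sigma]/B$. By Jensen's inequality,
$$\mathbf E[V_n\mid\mathcal G_n]\le\sum_{k\in A_n}1_{(n\le\tau_k)}\min\{B,1+S_{k,n-1}\}\le V_{n-1}+K.$$
The first inequality and (4) give $\mathbf E[V_t]\le K\gamma_t$. The second shows that $V_n-Kn$ is a supermartingale. Optional stopping and Fatou's lemma yield $\mathbf E[V_\sigma]\le K\gamma_t+K\mathbf E[\sigma-t]$. Dividing by $B$ completes the proof. ∎

### Proof of Theorem IV.2

Let $S^\circ_{k,t}$ be the statistic that is frozen during inactivity. SHEREF-TIPD satisfies (3) with $u_{k,t}=(1+S^\circ_{k,t-1})/t$. For $n\le\tau_k$,
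$$\mathbf E[S^\circ_{k,n}\mid\mathcal G_n]\le S^\circ_{k,n-1}+1_{(k\in A_n)}.$$
Consequently,
$$\sum_{k\in\mathcal N}\mathbf E[1_{(k\in A_t)}u_{k,t}]\le t^{-1}\sum_{n\le t}\mathbf E|A_n|\le K,$$
and Lemma B.1 proves part 1.

In part 2 we have $S^\circ=S$ and $\gamma_t=\gamma$. Also $H_K\alpha u_{k,t}/K\le(1+S_{k,t-1})/B$, where $B=K\gamma/\alpha$. The claim follows from the last statement of Lemma B.1 and (4). ∎

### Proof of Theorem IV.3

Put $B=(1-\alpha)nK/\alpha$, so that $ne^{nJ}\le B$. The network has $K$ positions, all of which receive new sensors at time $t-n+1$. From then on, a sensor that shows $0$ is immediately replaced by a new one.

Each observation is Bernoulli$(p)$ before the change and $1$ afterwards, so $L=X/p$. We take $p=e^{-J}$, with one exception. At time $t$, a sensor that entered at $s\in[t-n+1,t]$ has
$$p=B^{-1}\sum_{j=0}^{t-s}e^{jJ}\le e^{-J}.$$
Sensors are indexed by position and entry time, so these probabilities are deterministic. Assumption II.2 holds because $\mathbf E[L^\theta]=p^{1-\theta}\le e^{-(1-\theta)J}$.

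Suppose that no sensor changes. A sensor active at time $t$ has previously shown only ones. Thus $1+S_{k,t-1}=pB$, and $S_{k,t}\in\{0,B\}$.

A replaced sensor has statistic zero. The statistic of each position therefore follows the SR recursion from time $t-n+1$ and has mean $n$ at time $t$. It follows that it equals $B$ with probability $n/B$, independently across positions. Since $B/g\ge K/\alpha$,
$$\mathrm{FDR}_t\ge1-(1-n/B)^K\ge1-e^{-\alpha/(1-\alpha)}>\alpha.\qquad∎$$

### Proof of Theorem IV.4

The event that a fault spell of sensor $k$ starts at time $s$ belongs to $\mathcal G_s$. On this event, set $Z_n=\log L_{k,s+n-1}$ while the spell lasts, and $Z_n=I_k$ afterwards. Lemma B.2 applies with $\mathcal H_n=\mathcal G_{s+n}$ and $\mu=I_k$. During the spell, the partial sums $Y_n$ satisfy $E_{k,s+n-1}\ge e^{Y_n}/\gamma$.

An active sensor is therefore detected when $Y_n\ge y:=h+\log\gamma$. For the spell starting at $\tau_k+1$, this gives $\sigma_k-\tau_k\le\sum_{n\ge0}1_{(Y_n<y)}$. Part 1 follows from Lemma B.2.

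For part 2, fix $r\in\{1,\dots,K\}$. At any time, at most $r-1$ undetected sensors have $E_{k,t}\ge K/(\alpha r)$. Each of the other undetected post-change sensors has $Y_n<y-\log r$. Lemma B.2 gives
$$\mathrm{TADD}_T\le(r-1)T+M(y-\log r+C)/I.$$
We may assume $M>0$. Since $M\le KT$, we can take $r=\lceil M/T\rceil$, for which $(r-1)T\le M$ and $\log r\ge\log^+(M/T)$.

For part 3, put $\theta=1-\epsilon\ge1/2$. Before the change, Jensen's inequality gives
$$\mathbf E[(e^{-\epsilon}L_{k,t})^\theta\mid\mathcal G_t]\le e^{-\epsilon\theta}\le e^{-(1-\theta)/2}.$$
The new factors thus satisfy Assumption II.2 with $J=1/2$ and $d=0$. Condition (1) becomes $\gamma\ge5+4h+2\log\gamma$, which holds for $\gamma=8(2+h)$.

The post-change drift is now at least $I_k-\epsilon\ge I/2$, and the third moment is at most $(v^{1/3}+1)^3$. Finally, $(I_k-\epsilon)^{-1}\le(1+2\epsilon/I)/I_k$, and $\epsilon(h+\log\gamma)$ is bounded by an absolute constant. Only $C$ changes in parts 1 and 2. ∎

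### Proof of Theorem IV.5

The network is built so that many possible changes all reach the same level of evidence at about the same time.

*Step 1: the network.* Fix $y\in[h/2,2h]$ and let $T=\lfloor y/I\rfloor$. Take $\ell=1$ in the stuck-at case and $\ell=\lceil8(\log h)/I\rceil$ in the Gaussian case. The *entry times* are those $s\in\{1,1+\ell,1+2\ell,\dots\}$ with $T-s+1\ge y/(2I)$. For large $h$, their number $m$ satisfies
$$m\ge y/(4I\ell)\ge h/(8I\ell).$$
For each position $i\le K$ and entry time $s$, there is a sensor $k=(i,s)$ with
$$I_k=y/(T-s+1)\in[I,2I].$$
The sensors $(i,1)$ are active initially. After each time $t$ divisible by $\ell$, the controller removes every sensor whose likelihood ratio since entry is at most one. If $t+1$ is an entry time, a vacated position $i$ receives sensor $(i,t+1)$.

Let $P_\infty$ be the law with no change. For $k=(i,s)$, let $P_k$ be the law with $\tau_k=s-1$ and no other change. The entry probability $p_k=P(k\in A_s)$ is the same under both laws.

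In the stuck-at case, a zero vacates a position, so $p_k\ge p_*:=1-e^{-I}$. A changed sensor is never removed.

In the Gaussian case, apply Markov's inequality to $\Lambda^{1/2}$ and to $\Lambda^{-1/2}$. An unchanged sensor passes its $j$th inspection with probability at most $e^{-j\ell I/4}\le h^{-2j}$. A changed sensor fails it with at most the same probability. Thus $p_k\ge p_*:=1/2$. Given that it enters, a changed sensor is ever removed with probability at most $2h^{-2}$.

*Step 2: consequences of validity.* Put $N=\sum_kp_k\ge p_*Km$. Define a law $Q$ by drawing $k=(i,s)$ with probability $p_k/N$ and then sampling from $P_k(\cdot\mid k\in A_s)$.

On $\mathcal F_t\cap\{k\in A_t\}$, the density of $P_k$ with respect to $P_\infty$ is $\Lambda_{k,s,t}$. Under $P_\infty$ every detection is false, so
$$\mathbf E_Q[\Lambda_{k,s,t}^{-1};D_{t+1}=\{k\}]\le\frac1N\sum_kP_\infty(D_{t+1}=\{k\})\le\frac\alpha N.\tag{5}$$
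Under $P_k$, a detection set of size at least two has false discovery proportion at least $1/2$. Hence
$$Q(|D_{t+1}|\ge2)\le2\alpha/p_*.\tag{6}$$

*Step 3: proof of part 2.* Take $y=h+\log h-x$ in the stuck-at network. Under $Q$ we have $\Lambda_{k,s,T}=e^y$. By (5) and (6),
$$Q(k\in D_{T+1})\le\frac{\alpha e^y}N+\frac{2\alpha}{p_*}\le\frac{8Ie^{-x}+2\alpha}{p_*}.$$
The left side is an average over $k$, so some sensor satisfies the bound, with $n=T-s+1$.

*Step 4: the mean delay.* The controller is a function of the past data, so $\nu=\min\{\sigma_k,2T\}$ is a stopping time. Sensor $k$ is active from $s$ through $\nu$. Write
$$Y=\log\Lambda_{k,s,\nu}-y=I_k(\nu-T)+\xi.$$
In the stuck-at case $\xi=0$. In the Gaussian case, Wald's identities give $\mathbf E_Q\xi=0$ and $\mathbf E_Q\xi^2\le4I\cdot2T\le8y$. Therefore
$$\max_kI_k\Delta_k\ge\mathbf E_Q[I_k(\nu-s+1)]=y+\mathbf E_QY\ge y-\mathbf E_QY^-,\tag{7}$$
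where $\Delta_k$ is computed under $P_k$. We bound $Y^-$ on three events that cover the sample space.

(a) *The event $D_{\nu+1}=\{k\}$.* Fix $w\ge2/I$. Multiply (5) by $e^{y-|t-T|/w}$ and sum over $t$ to obtain
$$\mathbf E_Q[e^{-Y-|\nu-T|/w};D_{\nu+1}=\{k\}]\le\kappa:=(1+2w)\alpha e^y/N.$$
Since $|\nu-T|\le(|Y|+|\xi|)/I$, on $\{Y<0\}$ we have
$$\frac{Y^-}2-\frac{|\xi|}{Iw}\le-Y-\frac{|\nu-T|}w\le e^{-Y-|\nu-T|/w}.$$
This event contributes at most $2\kappa+2\mathbf E_Q|\xi|/(Iw)$ to $\mathbf E_QY^-$.

(b) *Sensor $k$ is removed, or $|D_{t+1}|\ge2$ for some $t\le2T$.* By Step 1 and (6), this event has probability at most $2h^{-2}+4T\alpha/p_*$. We have $Y^-\le y+\Lambda_{k,s,\nu}^{-1}$, and $\mathbf E_Q\Lambda_{k,s,\nu}^{-1}\le1$ by optional stopping. The contribution is at most $C(1+\alpha h^2)$.

(c) *The event $\nu=2T$.* Here $Y^-\le(|\xi|-IT)^+\le\xi^2/(4IT)$, whose mean is at most $4$ for large $h$.

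In the stuck-at case, choose $y=h+\log h$ and $w=2/I$. In the Gaussian case, choose $y=h+\frac12\log h-\log\log h$ and $w=2\sqrt h/I$. Since $N\ge p_*Kh/(8I\ell)$, both $\kappa$ and $\mathbf E_Q|\xi|/(Iw)$ are at most $C$ in each case. Now (7) gives the lower bounds in parts 1 and 3.

*Step 5: the Gaussian upper bound.* Detect $k$ at time $t$ if $\max_s\Lambda_{k,s,t}\ge e^y$. Let $t\le\tau_k$, $n=t-s+1$ and $b=nI_k$. The sum of $n$ pre-change log likelihood ratios is $N(-b,2b)$, and $(y+b)/\sqrt{2b}\ge\sqrt{2y}$. The normal tail bound gives
$$P(\Lambda_{k,s,t}\ge e^y\mid\mathcal G_s)\le1_{(k\in A_s)}\frac{e^{-y}}{\sqrt{4\pi y}}\,e^{-(b-y)^2/(4b)}.$$
The last factor is at most one, and it is at most $e^{-nI/16}$ when $n\ge2y/I$. Summing over $k$ and $s$ bounds the expected number of false detections by
$$Ke^{-y}\frac{2y+16}{I\sqrt{4\pi y}}.$$
This is at most $\alpha$ for $y=h+\frac12\log h+C$. The rule is therefore valid, and Lemma B.2 bounds its delay. ∎

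### Proof of Theorem IV.6

Put $y=h+\log h$, $m=\lceil h\rceil$ and $n_0=\lceil y/I\rceil$. Let
$$\mathcal S=\{t_0,\dots,t_0+m-1\},\qquad\mathcal T=\{t_0,\dots,t_0+m+2n_0\}.$$
Cover $\mathcal T$ by at most $C$ windows of length $ah$. In each window, stop at the first false detection, or at the end if there is none. These are stopping times because the change points are deterministic. With at most one changed sensor, a false detection makes the false discovery proportion at least $1/2$. Hence a false detection occurs in $\mathcal T$ with probability at most $C\alpha$.

Define $Q$ by drawing $(k,s)$ uniformly from $\{1,\dots,K\}\times\mathcal S$ and letting $\tau_k=s-1$ be the only change. Set
$$\nu=\min\{\sigma_k,s+2n_0-1\},\qquad Y=\log\Lambda_{k,s,\nu}-y.$$
By Wald's identity, it suffices to prove that $\mathbf E_QY^-\le C(1+\alpha h)$.

As in case (b) above, the event of a false detection in $\mathcal T$ contributes at most $C\alpha y+1$. Let $\xi=\log\Lambda_{k,s,\nu}-I(\nu-s+1)$, for which $\mathbf E_Q\xi^2\le Cy$. On $\{\nu=s+2n_0-1\}$ we have $Y\ge y+\xi$. Thus $Y^-\le\xi^2/(4y)$ there, and this event contributes at most $C$.

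On the remaining event $F$, the first nonempty detection set in $\mathcal T$ equals $\{k\}$ and occurs at time $\nu$. Define
$$W_{k,t}=\sum_{s'\in\mathcal S,\,s'\le t}\Lambda_{k,s',t}.$$
Change measure to $P_\infty$ at each value of $\nu$ and sum over $s$. The likelihood ratios add up to $W_{k,t}$, so
$$\mathbf E_Q[W_{k,\nu}^{-1};F]\le\frac{P_\infty(\text{a detection occurs in }\mathcal T)}{Km}\le\frac{C\alpha}{Km}.$$
It follows that $\mathbf E_Q[(y-\log W_{k,\nu})^+;F]\le C\alpha e^y/(Km)\le C$. Finally,
$$1\le\frac{W_{k,\nu}}{\Lambda_{k,s,\nu}}\le1+\sum_{s'<s}\Lambda_{k,s',s-1}+\sum_{j\ge s}\Lambda_{k,s,j}^{-1}.$$
By subadditivity, the square root of the right side has mean at most $1+2\rho/(1-\rho)$. Since $\log z\le2\sqrt z$, we obtain $\mathbf E_Q\log(W_{k,\nu}/\Lambda_{k,s,\nu})\le C$. Therefore $\mathbf E_Q[Y^-;F]\le C$. ∎

### Proof of Theorem V.1

Assumption II.1 is immediate. In Examples V.1 and V.3, the pre-change value of $\mathbf E[L_{k,t}^\theta\mid\mathcal G_t]$ is at most $e^{-\theta(1-\theta)I}$ and $e^{-\theta(1-\theta)\lambda^2/2}$, respectively. Iterated conditioning gives Assumption II.2.

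For Example V.2, put $\beta=\theta(1-\theta)\delta^2/2$ and $x_t=1_{(k\in A_t)}X_{k,t}$. Before the change, and for $k\in A_t$,
$$\mathbf E[L_{k,t}^\theta\mid\mathcal G_t]=e^{-\beta x_{t-1}^2}.$$
Tilting by $L_{k,t}^\theta$ leaves $X_{k,t}$ normal with variance one. Every such variable $Z$ satisfies $\mathbf Ee^{-\beta Z^2}\le(1+2\beta)^{-1/2}$. Hence
$$\mathbf E[L_{k,t}^\theta e^{-\beta x_t^2}\mid\mathcal G_t]\le(1+2\beta)^{-1/2}e^{-\beta x_{t-1}^2}.$$
The left sides of both displays vanish for an inactive sensor. Backward conditioning gives $\mathbf E[\Lambda_{k,s,t}^\theta\mid\mathcal G_s]\le(1+2\beta)^{-(n-1)/2}$, as required. ∎

## Appendix B. Supporting Lemmas

The first lemma is a conditional form of arguments in [12] and [16].

**Lemma B.1.** Apply Steps 2 and 3 of Algorithm 1 to $E_{j,t}=c_{j,t}L_{j,t}$, with positive $\mathcal G_t$-measurable coefficients. Let $t\le\tau_k$, and let $u_{k,t}$ be any positive $\mathcal G_t$-measurable variable. Suppose that (2) holds, or that (3) and Assumption III.1 hold. Then, on $\{k\in A_t\}$,
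$$\mathbf E\Big[\frac{1_{(k\in D_{t+1})}}{R_t\vee1}\Bigm|\mathcal G_t\Big]\le\min\{1,\alpha u_{k,t}/K\}.$$
Under (3) alone, the bound is $\min\{1,H_K\alpha u_{k,t}/K\}$.

*Proof.* Work conditionally on $\mathcal G_t$ and drop the subscripts. The bound by one is trivial. If $k$ is detected, then $E\ge K/(\alpha R)\ge1/\alpha$. The ratio is therefore at most $(\alpha/K)E1_{(\alpha E\ge1)}$, which settles the case (2).

Now assume (3). Put $x_r=K/(\alpha r)$, $q_r=P(E\ge x_r)$ and $q_0=0$. The expectation equals
$$\sum_{r:q_r>0}\frac{q_r}rP(R=r\mid E\ge x_r)\le\frac{\alpha u}K\sum_{r:q_r>0}\big\{P(R\le r\mid E\ge x_r)-P(R\le r-1\mid E\ge x_r)\big\}.$$
The event $\{R\le r-1\}$ is decreasing in the factors, and $x_r\le x_{r-1}$. When $q_{r-1}>0$, Assumption III.1 gives
$$P(R\le r-1\mid E\ge x_r)\ge P(R\le r-1\mid E\ge x_{r-1}).$$
The last sum then telescopes to at most one.

Without Assumption III.1, detection of $k$ implies $R\ge\min\{r:E\ge x_r\}$. The expectation is thus at most
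$$\sum_{r=1}^K\frac{q_r-q_{r-1}}r=\frac{q_K}K+\sum_{r=1}^{K-1}\frac{q_r}{r(r+1)}\le\frac{H_K\alpha u}K.\qquad∎$$

**Lemma B.2.** Let $(Z_n)$ be adapted to $(\mathcal H_n)$, with $\mathbf E[Z_n\mid\mathcal H_{n-1}]\ge\mu\ge I>0$ and $\mathbf E[|Z_n|^3\mid\mathcal H_{n-1}]\le v$. Put $Y_0=0$ and $Y_n=Z_1+\dots+Z_n$. Then, for every $y>0$,
$$\mathbf E\Big[\sum_{n\ge0}1_{(Y_n<y)}\Bigm|\mathcal H_0\Big]\le\frac{y+C(I,v)}\mu.$$

*Proof.* Work conditionally on $\mathcal H_0$. Burkholder's inequality [17] states that martingale differences $\eta_i$ satisfy
$$\mathbf E\Big|\sum_{i\le n}\eta_i\Big|^3\le C\,\mathbf E\Big(\sum_{i\le n}\eta_i^2\Big)^{3/2}$$
with an absolute constant $C$. For the conditionally centered $Z_i$, the right side is at most $Cvn^{3/2}$. Markov's inequality then gives $P(Y_n<1)\le Cn^{-3/2}$ for $n\ge2/I$.

The same estimate applies to the increments after the first visit to a half-open interval of length one. The expected number of visits to any such interval is therefore at most $C$.

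For all real $x$ and $z$,
$$(x-z)^+-x^+\le-z1_{(x>0)}+(|z|-|x|)^+.$$
Apply this with $x=y-Y_n$ and $z=Z_{n+1}$. The last term has conditional mean at most $\min\{v^{1/3},v/x^2\}$. By the bound on visits, the sum of its expectations over all $n$ is at most $C$. Summing over $n<N$ gives
$$0\le\mathbf E(y-Y_N)^+\le y-\mu\,\mathbf E\sum_{n<N}1_{(Y_n<y)}+C.$$
Let $N\to\infty$. ∎

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[3] S. W. Roberts, "A comparison of some control chart procedures," *Technometrics*, vol. 8, 1966.

[4] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[5] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

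[6] A. Tartakovsky, I. Nikiforov, and M. Basseville, *Sequential Analysis: Hypothesis Testing and Changepoint Detection*. CRC Press, 2014.

[7] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[8] J. Chen, W. Zhang, and H. V. Poor, "A false discovery rate oriented approach to parallel sequential change detection problems," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[9] Z. Lu, Y. Chen, and X. Li, "Optimal parallel sequential change detection under generalized performance measures," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[10] A. Gandy and F. D.-H. Lau, "Non-restarting cumulative sum charts and control of the false discovery rate," *Biometrika*, vol. 100, 2013.

[11] S. Lee, Y. Chen, and X. Li, "Sequential change point detection with FDR control in reconfigurable sensor networks," arXiv:2504.06526, 2025.

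[12] R. Wang and A. Ramdas, "False discovery rate control with e-values," *J. R. Stat. Soc. Ser. B*, vol. 84, 2022.

[13] S. Dandapanthula and A. Ramdas, "Multiple testing in multi-stream sequential change detection," arXiv:2501.04130, version of October 2026.

[14] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.*, vol. 2, 2024.

[15] M. Pollak, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, vol. 6, 1978.

[16] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, vol. 29, 2001.

[17] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.
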